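# A Short Proof That Natural Policy Gradient Preserves Spatial Decay

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Natural Policy Gradient (NPG) for linear-quadratic control on a network. Xu and Qu proved that an NPG step maps a stable, sub-exponentially decaying controller to a controller with the same decay rate, with a constant independent of the network size. We give a short, self-contained proof of their theorem, in which one application of Minkowski's inequality replaces their interpolation argument and dyadic induction. The resulting bound has a smaller exponent than the original. A second use of the same estimate gives the optimal exponent.**

## I. Introduction

In a large networked system, each node can usually observe only a small part of the state. Spatial decay explains why this restriction often costs little: if the optimal gain between two nodes falls off quickly with their distance, then the long-range gains can be discarded. Results of this kind are known for spatially invariant systems [2] and for more general networks [3]–[5].

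Policy optimization searches for a good gain iteratively, and NPG is known to converge to the optimal centralized controller [6]. To localize the search, one needs spatial decay of the update itself. Xu and Qu [1, Theorem 8] established this for sub-exponential decay on graphs of polynomial growth, and used it to bound the error of a truncated NPG step.

The difficulty in their theorem is to turn stability of the closed-loop matrix in the spectral norm into decay of its powers in a weighted norm. Their argument, adapted from Sun [7], has four stages:

1. a two-term inequality between the weight and a slower companion weight;
2. an interpolation inequality among three norms, found by optimizing a cutoff radius;
3. a nonlinear recursion relating the powers $2n$ and $2n+1$ to the power $n$;
4. an induction over the binary digits of $n$.

**Contribution.** We replace these stages by one direct estimate for matrix powers (Lemma 8). Its proof consists of Minkowski's inequality and a count of the nodes in a ball. Applying it once, to a single power of the closed-loop matrix, proves the theorem of [1] under the same hypotheses, in the same weight, and with a smaller exponent (Theorem 6). The whole argument is in Sections IV-A and IV-B, apart from the routine norm properties checked in the Appendix. We also give a short proof of the truncation bound of [1] (Theorem 7) and determine the optimal exponent (Section V). Neither addition is needed for the main theorem.

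Several ideas in the proof come from earlier work on Wiener's lemma. The squaring recursion used in [1], [7] goes back to Brandenburg [8] and remains a standard route to quantitative bounds; see [9, Section 3] and [10]. Our proof is closer to the route of Barnes [11] and Gröchenig and Leinert [12], extended to operator-valued matrices in [13]. Those works replace the weight by equivalent, flatter weights, pass to powers of the matrix, and take limits to identify spectral radii. We borrow the flattening and the passage to a power. Equality of spectral radii, however, is automatic on a finite network and gives no bound uniform in its size, so we need an inequality at each finite power. Splitting a matrix into near and far entries is standard and also appears in [1], [7]. Cutting the terms of a sum at a fixed level is a familiar device for heavy-tailed random variables [14]. Finally, Motee and Sun [3] had earlier shown that solutions of Lyapunov equations inherit spatial decay.

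**Notation.** We write $\|X\|$, $\|X\|_F$ and $\sigma_{min}(X)$ for the spectral norm, Frobenius norm and least singular value of a matrix, and $\|z\|_p$ for the $\ell^p$ norm of a vector. Matrices are partitioned into blocks $X_{ij}$ indexed by pairs of nodes. Between matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order.

## II. Preliminaries

### A. Problem Formulation

Let $\mathcal G$ be a graph with node set $\mathcal V$, $|\mathcal V|=N$, and shortest-path distance $d_{\mathcal G}$.

**Assumption 1.** *There are constants $C_P\ge1$ and $d>0$ such that, for all $i\in\mathcal V$ and $\tau\ge1$,*
$$|\{j\in\mathcal V: d_{\mathcal G}(i,j)<\tau\}|\le C_P\tau^d.$$

Each node carries a block of the state and of the input of the system $x_{t+1}=Ax_t+Bu_t$. A controller $u_t=-Kx_t$ has cost
$$C(K):=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$
As in [1], $A$ and $B$ couple only neighboring nodes, $(A,B)$ is controllable, $Q,R\succ0$ are block diagonal, and $\Sigma_0:=\mathbb E[x_0x_0^\top]\succ0$. The optimal gain is denoted by $K^*$.

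**Definition 2.** *Let $L>0$ and $0<\gamma<1$. We call $K$ $(L,\gamma)$-stable when $\|K\|\le L$ and $\|(A-BK)^t\|\le L\gamma^t$ for every integer $t\ge1$. We call it $\kappa$-hop distributed when $K_{ij}=0$ for all pairs with $d_{\mathcal G}(i,j)\ge\kappa$.*

### B. Policy Optimization

For a stabilizing $K$, put $M:=A-BK$ and $Q_K:=Q+K^\top RK$. The value matrix of $K$ is
$$P_K=\sum_{t\ge0}(M^t)^\top Q_KM^t. \tag{1}$$
An NPG step of size $\eta>0$ is $K'=K-\eta E_K$, where
$$E_K:=R_KK-B^\top P_KA,\qquad R_K:=R+B^\top P_KB. \tag{2}$$

The following facts of Fazel et al. are used only for Theorem 7. Write $\Sigma_K:=\mathbb E\sum_{t\ge0}x_tx_t^\top$ for the state correlation under $K$, and set $\mu:=\sigma_{min}(\Sigma_0)$ and $\lambda:=\sigma_{min}(R)/\|\Sigma_{K^*}\|$.

**Lemma 3** ([6])**.** *If $K$ and $K'=K+\Delta$ are stabilizing, then*
$$C(K')-C(K)=\mathrm{Tr}\big(\Sigma_{K'}(\Delta^\top E_K+E_K^\top\Delta+\Delta^\top R_K\Delta)\big),$$
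*and $\|E_K\|_F^2\ge\lambda\,(C(K)-C(K^*))$.*

### C. Spatially Decaying Matrices

For an $N\times N$ matrix $U$, let $\nu(U)$ be its largest absolute row sum plus its largest absolute column sum. Being a sum of two operator norms, $\nu$ is a submultiplicative norm. It is also monotone on nonnegative matrices.

**Definition 4.** *For a weight $v:\mathcal V\times\mathcal V\to(0,\infty)$ and a block matrix $X$, let $[X]_v$ be the $N\times N$ matrix with entries $v(i,j)\|X_{ij}\|$. The decay constant of $X$ is $\alpha_v(X):=\nu([X]_v)$.*

This is the decay constant of [1]. We fix $D>0$ and $0<\delta<1$, and use the sub-exponential weight
$$w(i,j):=\exp\big(D\,d_{\mathcal G}(i,j)^\delta\big).$$
We take $\mathcal G$ connected, so that $w$ is finite. (Otherwise a finite decay constant forces the blocks between components to vanish, and the proofs apply with those blocks omitted.) Assumption 1 gives, for every node $i$ and every $s\ge D$,
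$$|\{j: w(i,j)<e^s\}|\le\tfrac12\varphi(s),\qquad \varphi(s):=2C_P(s/D)^{d/\delta}. \tag{3}$$

**Lemma 5.** *The function $\alpha_w$ is a norm, $\alpha_w(X^\top)=\alpha_w(X)$, and $\alpha_w(XY)\le\alpha_w(X)\alpha_w(Y)$.*

The verification is in the Appendix.

## III. Main Results

Put $\bar\alpha:=\max\{e,\alpha_w(K)\}$. The bounds in [1] are asymptotic in $\alpha_w(K)$, and using $\bar\alpha$ makes them meaningful for small gains too. Constants in $O(\cdot)$ depend only on $L,\gamma,D,\delta,C_P,d,\eta$ and the decay constants of $A,B,Q,R$. In particular, they do not depend on $N$.

**Theorem 6.** *Under Assumption 1, let $K$ be $(L,\gamma)$-stable and let $K'=K-\eta E_K$. Then*
$$\alpha_w(E_K)\le\big(\alpha_w(R)+\alpha_w(B)^2\alpha_w(P_K)\big)\alpha_w(K)+\alpha_w(B)\alpha_w(P_K)\alpha_w(A), \tag{4}$$
$$\alpha_w(P_K)\le\bar\alpha^2\exp\Big(O\big((\log\bar\alpha)^{\frac2{1-\delta}}\big)\Big), \tag{5}$$
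$$\alpha_w(K')\le\bar\alpha^3\exp\Big(O\big((\log\bar\alpha)^{\frac2{1-\delta}}\big)\Big). \tag{6}$$
*Explicitly, if an integer $m\ge\max\{2,D\}$ satisfies*
$$\alpha_w(A-BK)\le e^m\quad\text{and}\quad\varphi(2m^2)L\gamma^m\le e^{-2}, \tag{7}$$
*then*
$$\alpha_w(P_K)\le\big(\alpha_w(Q)+\alpha_w(R)\alpha_w(K)^2\big)\exp\Big(2(2m)^{\frac2{1-\delta}}\Big). \tag{8}$$

Theorem 8 of [1] states (4)–(6) with the exponent
$$\frac1{1-\log_2(1+\theta)},\qquad\theta=\frac12\Big(1+\frac1{3-2^\delta}\Big)\in(0,1),$$
in place of $2/(1-\delta)$. That exponent is larger for every $\delta$. Indeed, $t=2^\delta$ satisfies $(t-1)(3-t)<1$, so $\theta>t/2$. Hence $1+\theta>1+t/2\ge\sqrt{2t}$, that is, $1-\log_2(1+\theta)<(1-\delta)/2$. Theorem 6 therefore implies the theorem of [1].

The explicit bound (8), together with (4), takes the place of the closed-form constants in [1, (19)–(20)], which we do not reproduce. (Formula (19) there appears to contain a misprint: for $K=0$ and $A=\gamma I$, its right side tends to zero with $\gamma$.)

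Next, let $\mathcal T_\kappa(X)$ be obtained from $X$ by setting to zero the blocks with $d_{\mathcal G}(i,j)\ge\kappa$. Let $n_x^*$ be the largest state dimension of a node.

**Theorem 7.** *Let $K$ be $(L,\gamma)$-stable and $\kappa$-hop distributed, and let $0<\eta\le1/\|R_K\|$. Then $K'=K-\eta\mathcal T_\kappa(E_K)$ is $\kappa$-hop distributed, and*
$$C(K')-C(K^*)\le(1-\eta\lambda\mu)\big(C(K)-C(K^*)\big)+\eta\frac{C(K')}{\sigma_{min}(Q)}\epsilon(\kappa), \tag{9}$$
*where $\epsilon(\kappa):=Nn_x^*\alpha_w(E_K)^2e^{-2D\kappa^\delta}$.*

In [1, Theorem 9], the step size is at most $3/(8\|R_K\|)$ and the last term carries a factor $5$. Both versions are informative only when $K'$ is stabilizing.

## IV. Proof

### A. Proof of Theorem 6

The proof rests on the following estimate, established in Section IV-B.

**Lemma 8.** *For every block matrix $X$ acting on the state space, every real $s\ge D$ and every integer $n\ge1$,*
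$$\alpha_w(X^n)\le e^{sn^\delta}\Big(\varphi(s)\|X\|+e^{-s}\alpha_w(X)\Big)^n.$$

Let $m$ be as in (7) and put $X:=M^m$. Then $\|X\|\le L\gamma^m$ by stability, and $\alpha_w(X)\le e^{m^2}$ by Lemma 5. For $s=2m^2$, the bracket in Lemma 8 is at most $e^{-2}+e^{-m^2}\le e^{-1}$. Thus
$$\alpha_w(X^n)\le\exp(2m^2n^\delta-n),\qquad n\ge1. \tag{10}$$

Group the series (1) into runs of $m$ terms. With $S:=\sum_{j=0}^{m-1}(M^j)^\top Q_KM^j$, we have $P_K=S+\sum_{n\ge1}(X^n)^\top SX^n$, so
$$\alpha_w(P_K)\le\alpha_w(S)\Big(1+\sum_{n\ge1}\alpha_w(X^n)^2\Big). \tag{11}$$
Lemma 5 gives $\alpha_w(S)\le me^{2m^2}\alpha_w(Q_K)$. Put $\beta:=1/(1-\delta)$. For $b,t\ge0$,
$$bt^\delta=(b^\beta)^{1-\delta}t^\delta\le b^\beta+t. \tag{12}$$
By (10) and (12), $\alpha_w(X^n)^2\le e^{(4m^2)^\beta}e^{-n}$. Summing the geometric series in (11) yields
$$\alpha_w(P_K)\le2me^{2m^2}e^{(4m^2)^\beta}\alpha_w(Q_K)\le e^{2(4m^2)^\beta}\alpha_w(Q_K).$$
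Since $\alpha_w(Q_K)\le\alpha_w(Q)+\alpha_w(R)\alpha_w(K)^2$, this proves (8).

Because $\varphi$ grows polynomially, the second condition in (7) holds for all $m$ above a threshold depending only on $L,\gamma,D,\delta,C_P,d$. The first holds once $e^m\ge\alpha_w(A)+\alpha_w(B)\bar\alpha$. We may therefore take $m=O(\log\bar\alpha)$, which gives (5). Inequality (4) is Lemma 5 applied to (2). Finally, (6) follows from (4), (5) and $\alpha_w(K')\le\alpha_w(K)+\eta\alpha_w(E_K)$. □

### B. Proof of Lemma 8

Let $v:=\max\{1,e^{-s}w\}$. Given any nodes $i_0,\dots,i_n$, define $z,y\in\mathbb R^n$ by
$$z_k:=\log w(i_{k-1},i_k),\qquad y_k:=\log v(i_{k-1},i_k).$$
Both vectors are nonnegative, and $z_k\le s+y_k$. The triangle inequality in $\mathcal G$, followed by Minkowski's inequality in $\ell^{1/\delta}$, gives
$$\log w(i_0,i_n)\le D\Big(\sum_{k=1}^nd_{\mathcal G}(i_{k-1},i_k)\Big)^\delta=\|z\|_{1/\delta}\le sn^\delta+\|y\|_{1/\delta}\le sn^\delta+\|y\|_1.$$
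Equivalently,
$$w(i_0,i_n)\le e^{sn^\delta}\prod_{k=1}^nv(i_{k-1},i_k).$$
Multiply by $\prod_k\|X_{i_{k-1}i_k}\|$ and sum over $i_1,\dots,i_{n-1}$. This shows that $[X^n]_w\le e^{sn^\delta}([X]_v)^n$, and applying $\nu$ gives
$$\alpha_w(X^n)\le e^{sn^\delta}\alpha_v(X)^n.$$

By (3), each row or column of $[X]_v$ has at most $\varphi(s)/2$ entries with $w(i,j)<e^s$. Each of these equals $\|X_{ij}\|\le\|X\|$. All other entries agree with those of $e^{-s}[X]_w$. Hence $\alpha_v(X)\le\varphi(s)\|X\|+e^{-s}\alpha_w(X)$. □

The proof of the main theorem is now complete.

### C. Proof of Theorem 7

Write $E=E_K$, $G=\mathcal T_\kappa(E)$ and $H=E-G$. The matrix $K'=K-\eta G$ is $\kappa$-hop distributed because $K$ and $G$ are. If $K'$ is not stabilizing, then $C(K')=\infty$ and $E\ne0$, so both sides of (9) are infinite. Suppose then that $K'$ is stabilizing.

Every block of $H$ has rank at most $n_x^*$, and $\sum_j\|H_{ij}\|\le e^{-D\kappa^\delta}\alpha_w(E)$ for each $i$. Therefore
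$$\|H\|_F^2\le n_x^*\sum_i\Big(\sum_j\|H_{ij}\|\Big)^2\le\epsilon(\kappa).$$
For $\Delta=-\eta G$, the condition $\eta R_K\preceq I$ lets us complete the square:
$$\Delta^\top E+E^\top\Delta+\Delta^\top R_K\Delta\preceq\eta(G^\top G-G^\top E-E^\top G)=\eta(H^\top H-E^\top E).$$
Since $\Sigma_{K'}\succeq\mu I$, Lemma 3 gives
$$C(K')-C(K)\le\eta\|\Sigma_{K'}\|\epsilon(\kappa)-\eta\lambda\mu\big(C(K)-C(K^*)\big).$$
Now (9) follows from $C(K')=\mathrm{Tr}(Q_{K'}\Sigma_{K'})\ge\sigma_{min}(Q)\|\Sigma_{K'}\|$. □

## V. The Optimal Exponent

In Section IV-A we bounded the first $m$ powers of $M$ by submultiplicativity. Using Lemma 8 for these powers as well halves the exponent.

**Proposition 9.** *The bounds (5) and (6) hold with $1/(1-\delta)$ in place of $2/(1-\delta)$.*

*Proof.* The inequalities
$$\varphi(m)L+1\le e^{m^\delta},\qquad\varphi(3m^{1+\delta})L\gamma^m+e^{-m^{1+\delta}}\le\gamma^{m/2}$$
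hold for all $m$ above a threshold depending only on $L,\gamma,D,\delta,C_P,d$. Choose an integer $m=O(\log\bar\alpha)$ above this threshold, with $m\ge D$ and $\alpha_w(M)\le e^m$.

Lemma 8 for $M$, with $s=m$, gives $\alpha_w(M^j)\le e^{2m^{1+\delta}}$ for $1\le j\le m$. Lemma 8 for $X=M^m$, with $s=3m^{1+\delta}$, then gives $\alpha_w(X^n)^2\le e^{6m(mn)^\delta}\gamma^{mn}$. Write $\gamma=e^{-2g}$. By (11), and by (12) with $t=gk$ and $b=6mg^{-\delta}$,
$$\frac{\alpha_w(P_K)}{\alpha_w(Q_K)}\le me^{4m^{1+\delta}}\sum_{k\ge0}e^{6mk^\delta-2gk}\le\frac{m}{1-e^{-g}}\exp\Big(4m^{1+\delta}+(6mg^{-\delta})^\beta\Big).$$
As $1+\delta\le\beta$, the right side is $\exp(O(m^\beta))$. The bounds for $P_K$ and $K'$ follow as before. □

No smaller exponent is possible in (5), even on a path.

**Example 10.** For a large integer $r$, put $\ell:=Dr^\delta$ and $n:=\lfloor(\ell/3)^\beta\rfloor$. Let $\mathcal G$ be the path on $0,1,\dots,nr$, which satisfies Assumption 1 with $C_P=3$ and $d=1$. Take scalar blocks, $A=0$, $B=Q=R=I$ and $K=-M$, where
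$$M=\frac12\Big(\mathbf e_0\mathbf e_0^\top+\sum_{k=1}^n\mathbf e_{(k-1)r}\mathbf e_{kr}^\top\Big)$$
and the $\mathbf e_i$ are the standard basis vectors. The matrix $MM^\top$ is diagonal with entries at most $1/2$, so $K$ is $(1,2^{-1/2})$-stable. Also $\alpha_w(K)=e^\ell+1/2$.

Every term of (1) is entrywise nonnegative, $Q_K\ge I$, and $M^n\mathbf e_0=M^n\mathbf e_{nr}=2^{-n}\mathbf e_0$. Hence $(P_K)_{0,nr}\ge4^{-n}$. Since $\ell n^\delta\ge3n$,
$$\log\alpha_w(P_K)\ge\ell n^\delta-n\log4\ge n.$$
As $r\to\infty$, the lower bound $n$ is asymptotic to $\big(\tfrac13\log\alpha_w(K)\big)^{1/(1-\delta)}$, while all parameters hidden in $O(\cdot)$ stay fixed.

## VI. Conclusion

The theorem of Xu and Qu follows from a single inequality for matrix powers, which also yields the optimal growth exponent $1/(1-\delta)$ for the decay constant of the value matrix. These results concern one NPG step. They do not settle the question, raised in [1], of whether the decay constants stay bounded over all iterations.

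## Appendix

*Proof of Lemma 5.* Definiteness and homogeneity are immediate. Since $w$ is symmetric, $[X^\top]_w=[X]_w^\top$, and $\nu$ is invariant under transposition. Subadditivity of $t\mapsto t^\delta$ gives $w(i,j)\le w(i,k)w(k,j)$, and hence $[XY]_w\le[X]_w[Y]_w$. Also $[X+Y]_w\le[X]_w+[Y]_w$. Applying $\nu$ to these two inequalities finishes the proof. □
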